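\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,cite}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\newcommand{\head}[1]{\smallskip\textbf{\textit{#1:}}}
\newcommand{\done}{\hfill$\blacksquare$\smallskip}

\begin{document}

\title{Resilient Containment Control Against Sensor and Actuator Attacks With Bounded Derivatives: A Counterexample and a Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A controller can reject an attack only if the attack leaves a trace in its measurements. Zuo, Zhang, and Wang stated that an adaptive protocol keeps the containment error of linear heterogeneous multi-agent systems (MAS) uniformly ultimately bounded under unbounded sensor and actuator attacks, provided that the attacks have bounded derivatives and neighboring sensor attacks have bounded differences. We show that this theorem is false as stated, so it has no proof at full strength. We then give a short proof of a corrected theorem. Under the same standing assumptions, and for the same class of attacks, a deterministic distributed controller with the claimed property exists if and only if the leaders' system matrix is nonsingular and, in each source component of the follower digraph, the ranges of the input matrices intersect trivially. When this condition holds, the original feedback law works once its state and attack observers are replaced by two linear observers. The proof consists of one eigenvector argument and one block-triangular error system. A closed-form example shows that the original observers can fail even under this condition.
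\end{abstract}

\begin{IEEEkeywords}
Containment control, covert attacks, distributed observers, heterogeneous MAS, unbounded attacks.
\end{IEEEkeywords}

\section{Introduction}
In containment control of multi-agent systems (MAS), the followers use local measurements and messages from their neighbors to approach the convex hull of several leaders. An attacker with access to both sensors and actuators can move a follower and conceal the motion at the same time. Any guarantee of resilience must therefore explain why such concealment is impossible or harmless.

One line of work describes the attacks that cannot be noticed. In the covert attacks of Smith \cite{smith}, a sensor injection cancels the measured effect of an actuator injection. Pasqualetti, D\"orfler, and Bullo \cite{pdb} characterize undetectable attacks on linear systems. A second line of work estimates the attacks and compensates for them. Feng and Hu \cite{feng} consider unbounded sensor attacks with bounded derivatives, with intact actuators and an observability assumption that forces each follower's system matrix to be nonsingular. Zuo, Zhang, and Wang \cite{zzw} allow unbounded attacks on both channels and require neighboring sensor attacks to differ by bounded signals. Their Theorem~1 asserts that an adaptive protocol makes the containment error uniformly ultimately bounded (UUB).

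Such correlated sensor attacks are, up to bounded terms, a single signal shared by the network. This links the problem to distributed observers, which reconstruct a signal that no node can observe alone \cite{park,kim,han}, possibly in the presence of unknown inputs \cite{yang}. Park and Martins \cite{park} showed that the decisive condition there is detectability from each source component of the digraph.

This paper uses these ideas to reexamine \cite[Theorem~1]{zzw}. Its contributions are the following.

$\bullet$ We disprove that theorem with two scalar followers under a covert ramp attack, for every choice of the design parameters (Proposition~1). We therefore do not, and cannot, prove it as stated.

$\bullet$ Under the five assumptions of \cite{zzw}, we find the exact additional condition under which the problem posed there can be solved by a deterministic distributed controller (Theorem~1). The attack class and the UUB conclusion are unchanged. Our controller keeps the compensator and feedback law of \cite{zzw} but has different state and attack observers. The proof is elementary and uses none of the lemmas of \cite{zzw}.

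We know of no earlier correction of \cite{zzw}. The techniques are adapted from earlier work, as detailed in Remark~4.

Section~II formulates the problem and gives the counterexample. Section~III contains the controller and the corrected theorem. Section~IV works out two examples, and Section~V concludes.

\section{Preliminaries and Problem Statement}
We fix the notation, recall the setting and the claim of \cite{zzw}, and show that the claim fails.

\subsection{Notations and Graph Theory}
Notations: We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1_n$ for the all-ones vector, $\otimes$ for the Kronecker product, and $w^H$ for the conjugate transpose. The Moore--Penrose inverse of $B$ is $B^+$, so $BB^+$ is the orthogonal projector onto $\im B$. Dropping the follower index stacks the corresponding vectors.

Graph theory: The sets of followers and leaders are $\mathscr F=\{1,\dots,N\}$ and $\mathscr L$. The constant weights $a_{ij}\ge0$ and $g_{ik}\ge0$ are positive exactly when follower $i$ receives information from follower $j$ and leader $k$, respectively. Put $\mathcal N_i=\{j:a_{ij}>0\}$, $d_i=\sum_ja_{ij}$, $\mathcal L=\diag(d_i)-[a_{ij}]$, $\mathcal G_k=\diag(g_{ik})$, and $\Psi=\mathcal L+\sum_k\mathcal G_k$. In \cite{zzw} the follower digraph is connected and all $d_i>0$. Our counterexamples have both properties, and Theorem~1 needs neither.

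A nonempty set $\mathcal U\subseteq\mathscr F$ is \emph{closed} if $\mathcal N_i\subseteq\mathcal U$ for all $i\in\mathcal U$. The set $\mathscr F$ is closed. The minimal closed sets are the \emph{source components} of the follower digraph.

\subsection{Problem Formulation}
The followers, their measurements, and the leaders obey
\begin{align}
\dot x_i&=A_ix_i+B_i(u_i+\delta_i^a), && i\in\mathscr F,\label{plant}\\
\bar x_i&=x_i+\delta_i^s, && i\in\mathscr F,\label{meas}\\
\dot x_k&=Sx_k, && k\in\mathscr L,\label{leader}
\end{align}
with $x_i,x_k\in\mathbb R^n$ and $u_i\in\mathbb R^{m_i}$. The actuator attacks $\delta_i^a$ and sensor attacks $\delta_i^s$ are unknown, continuously differentiable, and possibly unbounded. The sensor attacks are correlated in the sense that
\begin{equation}
\omega_{ij}=\delta_i^s-\delta_j^s\ \text{ is bounded for all } j\in\mathcal N_i.
\label{corr}
\end{equation}
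The assumptions of \cite{zzw} are as follows.

\head{Assumption 1} Every follower is reachable from a leader.

\head{Assumption 2} No eigenvalue of $S$ has negative real part.

\head{Assumption 3} All pairs $(A_i,B_i)$ are stabilizable.

\head{Assumption 4} There are matrices $\Gamma_i$ with $S=A_i+B_i\Gamma_i$.

\head{Assumption 5} All $\delta_i^s$ and $\delta_i^a$ have bounded derivatives.
\smallskip

An attack is \emph{admissible} if it satisfies \eqref{corr} and Assumption~5. The uniform continuity of $\omega_{ij}$ required in \cite{zzw} is then automatic. We need one lemma, which is used twice.

\head{Lemma 1} Let $W_1,\dots,W_N$ be real symmetric positive-semidefinite matrices of equal size, with $\bigcap_{i\in\mathcal U}\ker W_i=\{0\}$ for every closed set $\mathcal U$. Then $-(\mathcal L\otimes I+\diag(W_i))$ is Hurwitz.

\head{Proof} Suppose that $(\mathcal L\otimes I+\diag(W_i))y=\lambda y$ with $y\ne0$ and $\re\lambda\le0$. Let $w$ be a block $y_i$ of largest norm, and let $\mathcal U=\{i:y_i=w\}$. For $i\in\mathcal U$, multiply block row $i$ by $w^H$. Since $\|y_j\|\le\|w\|$,
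\begin{align*}
0\ge(\re\lambda)\|w\|^2&=w^HW_iw+\sum\nolimits_ja_{ij}\re\big(w^H(w-y_j)\big)\\
&\ge w^HW_iw+\tfrac12\sum\nolimits_ja_{ij}\|w-y_j\|^2 .
\end{align*}
Hence $W_iw=0$, and $y_j=w$ for all $j\in\mathcal N_i$. Thus $\mathcal U$ is closed, and the real and imaginary parts of $w\ne0$ lie in $\bigcap_{i\in\mathcal U}\ker W_i$. This is a contradiction. \done

By Assumption~1, every closed set contains a follower with $\sum_kg_{ik}>0$. Lemma~1 with the scalars $W_i=\sum_kg_{ik}$ shows that $-\Psi$ is Hurwitz. We may thus define the containment error
\begin{equation}
e=x-x^\star,\qquad x^\star=\sum_{k\in\mathscr L}(\Psi^{-1}\mathcal G_k\mathbf 1_N)\otimes x_k .
\label{err}
\end{equation}
This is the error in \cite[Eq.~(7)]{zzw}, because $\mathcal L\mathbf 1_N=0$. The off-diagonal entries of $-\Psi$ are nonnegative, so $\Psi^{-1}=\int_0^\infty\exp(-\Psi t)\,dt$ is entrywise nonnegative. Also $\sum_k\Psi^{-1}\mathcal G_k\mathbf 1_N=\mathbf 1_N$. Each $x_i^\star$ is therefore a fixed convex combination of the leaders' states, and $\dot x_i^\star=Sx_i^\star$.

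A \emph{distributed controller} is a deterministic causal rule by which follower $i$ computes $u_i$ and its outgoing messages from $\bar x_i$, the messages of its neighbors, and the states $x_k$ with $g_{ik}>0$. It may be nonlinear and time-varying, and it may use all the model data. We require the closed-loop equations of each closed set of followers to have unique solutions on $[0,\infty)$.

\head{Definition 1} A signal $y$ is UUB if there are $b,a_0>0$ with the following property. For each $a\in(0,a_0)$ there is $T\ge0$ such that, for all $t_0\ge0$, $\|y(t_0)\|\le a$ implies $\|y(t)\|\le b$ for $t\ge t_0+T$.

\head{Problem 1} Find a distributed controller that makes $e$ UUB under every admissible attack.

\head{Remark 1} As is usual for observer-based designs, the initial size $a$ is understood to bound the estimation errors as well as $e$. The negative results do not depend on this convention, since they give an unbounded $e$ from zero or arbitrarily small initial errors.
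\smallskip

The protocol of \cite{zzw} has the compensator and feedback law
\begin{align}
\dot\xi_i&=S\xi_i+c\sum_ja_{ij}(\xi_j-\xi_i)+c\sum_kg_{ik}(x_k-\xi_i),\label{comp}\\
u_i&=K_i\hat x_i+H_i\xi_i-\hat\delta_i^a,\qquad H_i=\Gamma_i-K_i,\label{law}
\end{align}
where $c>0$ is large and $K_i=-R_i^{-1}B_i^TP_i$. Here $Q_i$ and $R_i$ are given positive-definite weights, and $P_i$ is the unique positive-definite solution of
\begin{equation}
A_i^TP_i+P_iA_i+Q_i=P_iB_iR_i^{-1}B_i^TP_i.
\label{are}
\end{equation}
With $\psi_i=\bar x_i-\hat x_i-\hat\delta_i^s$ and $\sigma_i=B_i^TP_i\psi_i$, its observers are
\begin{equation}
\begin{aligned}
\dot{\hat x}_i&=(A_i+B_iK_i)\hat x_i+B_iH_i\xi_i-B_iK_i\psi_i,\\
\dot{\hat\delta}{}_i^s&=-d_i\hat\delta_i^s+\sum\nolimits_ja_{ij}(\bar x_j-\hat x_j),\\
\hat\delta_i^a&=\frac{\chi_i^2\sigma_i}{\|\sigma_i\|\chi_i+\rho_i(t)},\qquad
\dot\chi_i=\mu_i\|\sigma_i\|,
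\end{aligned}
\label{old}
\end{equation}
where $\mu_i>0$ and $\rho_i$ is uniformly continuous and integrable. We take $\rho_i>0$ and $\chi_i(0)\ge0$, so that the right-hand sides are defined and locally Lipschitz in the state. Theorem~1 of \cite{zzw} claims that this protocol solves Problem~1 under Assumptions~1--5.

\head{Proposition 1} This claim is false. There are a heterogeneous MAS and an admissible attack, with Assumptions~1--5 satisfied and all $\delta_i^s,\delta_i^a$ unbounded, for which \eqref{comp}--\eqref{old} gives $e_i(t)=t$ for every choice of $c,Q_i,R_i,\mu_i,\rho_i$.

\head{Proof} Take two scalar followers with $A_i=-i$ and $B_i=1$ for $i=1,2$, and let $a_{12}=a_{21}=1$. Take $S=0$, two leaders resting at $1$ and $-1$, and all $g_{ik}=1$. Assumptions~1--4 hold with $\Gamma_i=i$, and $x^\star=0$. The attack
\[
\delta_i^s(t)=-t,\qquad\delta_i^a(t)=1-A_it
\]
has constant derivatives and $\omega_{ij}=0$, so it is admissible. Consider
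\[
x_i=t,\qquad\xi_i=\hat x_i=\hat\delta_i^s=0,\qquad\chi_i=\chi_i(0).
\]
Then $\bar x_i=0$, hence $\psi_i=\sigma_i=\hat\delta_i^a=u_i=0$, and all the controller equations hold. Equation \eqref{plant} reads $1=A_it+(1-A_it)$ and holds too. This is therefore the closed-loop solution from zero initial errors, and $e_i(t)=t$. \done

\head{Remark 2} The argument in \cite{zzw} breaks just after its Eq.~(28), where a term $\vec\Delta_i$ is taken to be bounded. That term contains $\sum_ja_{ij}(x_j-\hat x_j)$, and the boundedness of $x_j-\hat x_j$ is what the argument is meant to establish. In the example above, this sum equals $t$.

\section{Distributed Attack-Resilient Controller Design}
The hypothesis missing from \cite{zzw} is the following.

\head{Condition 1} The matrix $S$ is nonsingular, and $\bigcap_{i\in\mathcal U}\im B_i=\{0\}$ for every source component $\mathcal U$.
\smallskip

Let $\Pi_i=B_iB_i^+$ and $C_i=(I_n-\Pi_i)A_i$. Since $I_n-\Pi_i$ is an orthogonal projector that annihilates $B_i$,
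\begin{equation}
C_i^TB_i=0,\qquad C_i^TA_i=C_i^TC_i.
\label{ids}
\end{equation}
Assumption~4 gives $C_i=(I_n-\Pi_i)S$, so $\ker C_i=\{w:Sw\in\im B_i\}$. Every closed set contains a source component. Hence Condition~1 is equivalent to
\begin{equation}
\bigcap\nolimits_{i\in\mathcal U}\ker C_i=\{0\}\ \text{ for every closed set }\mathcal U.
\label{ker}
\end{equation}

We keep \eqref{comp} and \eqref{law}. The gain $K_i$ may be any matrix for which $\bar A_i=A_i+B_iK_i$ is Hurwitz. One exists by Assumption~3, and the Riccati gain above is an example. We choose $c>0$ with
\begin{equation}
c\,\min_j\re\lambda_j(\Psi)>\max_l\re\lambda_l(S).
\label{gain}
\end{equation}
In place of \eqref{old}, we set $\hat x_i=\bar x_i-\hat\delta_i^s$ and use two linear observers with states $\zeta_i\in\mathbb R^n$ and $q_i\in\mathbb R^{m_i}$:
\begin{equation}
\begin{aligned}
\hat\delta_i^s&=\zeta_i-C_i^T\bar x_i,\\
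\dot\zeta_i&=C_i^TA_i\hat x_i+\sum\nolimits_ja_{ij}(\hat\delta_j^s-\hat\delta_i^s),\\
\hat\delta_i^a&=q_i+B_i^+\bar x_i,\\
\dot q_i&=-B_i^+\big(A_i\hat x_i+B_i(u_i+\hat\delta_i^a)\big).
\end{aligned}
\label{new}
\end{equation}
No measurement is differentiated and no bound on the attacks is used. Each follower transmits two $n$-vectors, as in \cite{zzw}.

Define the errors
\[
\eta_i=\xi_i-x_i^\star,\quad s_i=\delta_i^s-\hat\delta_i^s,\quad\beta_i=B_i(\delta_i^a-\hat\delta_i^a).
\]
Let $\vartheta$ stack $\eta,s,\beta,e$, in this order. Let $\Delta$ stack all $\dot\delta_i^s$, $\dot\delta_i^a$, and $\omega_{ij}$ with $j\in\mathcal N_i$. An attack is admissible exactly when $\Delta$ is bounded. We can now state the corrected theorem.

\head{Theorem 1} For the MAS \eqref{plant}--\eqref{corr} under Assumptions~1--5, Problem~1 is solvable if and only if Condition~1 holds. More precisely:

(a) If Condition~1 holds, apply \eqref{comp}, \eqref{law}, and \eqref{new} with the gains just described. There are $\kappa,\alpha,\gamma>0$ such that, for all initial states, all admissible attacks, and all $t\ge t_0\ge0$,
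\begin{equation}
\|\vartheta(t)\|\le\kappa\,\mathrm e^{-\alpha(t-t_0)}\|\vartheta(t_0)\|+\gamma\sup_{\tau\ge t_0}\|\Delta(\tau)\|.
\label{iss}
\end{equation}
In particular, $\vartheta$ and its subvector $e$ are UUB.

(b) If Condition~1 fails, there are two admissible attacks, each with all $\delta_i^s,\delta_i^a$ unbounded, with the following property. For every distributed controller and every initial state, at least one of them gives $\limsup_{t\to\infty}\|e(t)\|/t>0$.

\head{Proof} (a) Since $\hat x_i=x_i+s_i$, equations \eqref{plant} and \eqref{meas} give
\[
r_i:=\dot{\bar x}_i-A_i\hat x_i-B_i(u_i+\hat\delta_i^a)=-A_is_i+\beta_i+\dot\delta_i^s .
\]
Differentiating the two estimates in \eqref{new} and using $C_i^TB_i=0$, we get
\[
\dot{\hat\delta}{}_i^s=\sum\nolimits_ja_{ij}(\hat\delta_j^s-\hat\delta_i^s)-C_i^Tr_i,\qquad
\dot{\hat\delta}{}_i^a=B_i^+r_i .
\]
The errors therefore satisfy
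\begin{align}
\dot\eta&=(I_N\otimes S-c\,\Psi\otimes I_n)\eta,\label{e1}\\
\dot s_i&=\sum\nolimits_ja_{ij}(s_j-s_i)-C_i^TC_is_i\nonumber\\
&\quad+(I_n+C_i^T)\dot\delta_i^s+\sum\nolimits_ja_{ij}\omega_{ij},\label{e2}\\
\dot\beta_i&=-\beta_i+\Pi_i(A_is_i-\dot\delta_i^s)+B_i\dot\delta_i^a,\label{e3}\\
\dot e_i&=\bar A_ie_i+B_iH_i\eta_i+B_iK_is_i+\beta_i.\label{e4}
\end{align}
Here \eqref{e1} follows from \eqref{comp} and $(\Psi\otimes I_n)x^\star=\sum_k(\mathcal G_k\mathbf 1_N)\otimes x_k$. Equation \eqref{e2} uses \eqref{ids} and $\hat\delta_i^s-\hat\delta_j^s=\omega_{ij}+s_j-s_i$. Equation \eqref{e3} uses $\Pi_i\beta_i=\beta_i$. Equation \eqref{e4} follows from \eqref{plant}, \eqref{law}, and $\bar A_i+B_iH_i=S$.

Thus $\dot\vartheta=F\vartheta+G\Delta$ with constant matrices $F$ and $G$, where $F$ is block lower triangular with diagonal blocks
\begin{gather*}
I_N\otimes S-c\,\Psi\otimes I_n,\qquad-\big(\mathcal L\otimes I_n+\diag(C_i^TC_i)\big),\\
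-I_{Nn},\qquad\diag(\bar A_i).
\end{gather*}
The first has the eigenvalues $\lambda_l(S)-c\lambda_j(\Psi)$ and is Hurwitz by \eqref{gain}. The second is Hurwitz by Lemma~1 and \eqref{ker}. The last two are Hurwitz by construction. Hence $\|\exp(Ft)\|\le\kappa\,\mathrm e^{-\alpha t}$ for some $\kappa,\alpha>0$, and variation of constants gives \eqref{iss} for any $\gamma>\kappa\|G\|/\alpha$.

(b) Since \eqref{ker} fails, there are a closed set $\mathcal U$, a vector $w\ne0$, and vectors $h_i$ with $A_iw=B_ih_i$ for $i\in\mathcal U$. Put $h_i=0$ for $i\notin\mathcal U$, and rescale so that $w$ and all $h_i$ have norm less than one. For each $i\in\mathscr F$, let $p_i$ solve $\dot p_i=\bar A_ip_i-w$ with $p_i(0)=0$. As $\bar A_i$ is Hurwitz, $p_i$ and $\dot p_i$ are bounded. Set
\[
z_i=tw+p_i,\qquad v_i=K_ip_i-th_i .
\]
Then $z_i(0)=0$, $v_i(0)=0$, and
\begin{equation}
\dot z_i=\bar A_ip_i=A_iz_i+B_iv_i,\qquad i\in\mathcal U.
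\label{covert}
\end{equation}
The two attacks $(\delta_i^s,\delta_i^a)$ are
\[
(t\mathbf 1_n,\ t\mathbf 1_{m_i})\quad\text{and}\quad(t\mathbf 1_n-z_i,\ t\mathbf 1_{m_i}+v_i).
\]
All these signals are unbounded and have bounded derivatives. Since $\omega_{ij}$ is $0$ or $p_j-p_i$, both attacks are admissible.

Let $(x_i,u_i)_{i\in\mathcal U}$ be the closed-loop trajectory under the first attack. By \eqref{covert}, $(x_i+z_i,u_i)_{i\in\mathcal U}$ satisfies \eqref{plant} under the second attack, with the same initial states and the same measurements $\bar x_i$. The followers in $\mathcal U$ receive no messages from the other followers, so their controller equations still hold with the same inputs and messages. By uniqueness, this is their trajectory under the second attack. For $i\in\mathcal U$, the two errors $e_i$ thus differ by $tw+p_i$. At least one of them satisfies $\limsup_{t\to\infty}\|e_i(t)\|/t\ge\|w\|/2$. \done

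\head{Remark 3} The proof is short because $C_i^TB_i=0$ removes the actuator attack from the sensor attack observer. The four errors can then be bounded one after another. The adaptive gain, the augmented Riccati equation, and the Lyapunov estimates of \cite{zzw} are not needed. Neither is Assumption~2.

\head{Remark 4} The attacks in Proposition~1 and part (b) are covert attacks \cite{smith,pdb}, chosen to respect \eqref{corr} and Assumption~5. The compensator \eqref{comp} is a multiple-leader form of the distributed observer in \cite{su}, and \eqref{e1} also appears in \cite{zzw}. The first observer in \eqref{new} combines unknown-input decoupling, used over networks in \cite{yang}, with a consensus-plus-projection flow as in \cite{shi}. The second is a standard disturbance observer \cite{chen}. For strongly connected digraphs, Lemma~1 is essentially \cite[Lemma~4]{han}, which builds on \cite{kim}. Our proof of it adapts the classical largest-entry argument for diagonally dominant matrices \cite{taussky}. Source components play the same role here as in \cite{park}.

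\head{Remark 5} Assumptions~2--4 force $B_i\ne0$. Problem~1 is therefore unsolvable whenever all $B_i$ have the same range, which includes all scalar and all homogeneous MAS. It is also unsolvable whenever $S$ has a zero eigenvalue, as it must to generate nonzero constant or ramp references.

\section{Illustrative Examples}
Both examples are in closed form and can be checked by substitution.

\subsection{The Agents Simulated in \cite{zzw}}
That simulation has $S=\left[\begin{smallmatrix}1&-2\\1&-1\end{smallmatrix}\right]$ and three types of followers, with input matrices $[1,3]^T$, $[-1,-2]^T$, and $[2,-1]^T$. Here $\det S=1$ and no two input matrices are parallel. By Theorem~1, on a digraph satisfying Assumption~1, Problem~1 is solvable exactly when every source component contains at least two types. Our results thus do not contradict the bounded errors reported there.

Suppose instead that a source component contains only the first type, for which $A_i=\left[\begin{smallmatrix}2&-3\\4&-4\end{smallmatrix}\right]$. The signals
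\[
z=[5t+4,\ 2t-1]^T,\qquad v=-4t-6
\]
satisfy $\dot z=A_iz+B_iv$. Add $z(0)$ to the initial states and $v$ to the actuator attacks of this component, and subtract $z$ from all sensor attacks. The states of the component shift by $z(t)$, while its measurements stay the same.

\subsection{Condition 1 Does Not Repair the Original Observers}
Take two followers with $a_{12}=a_{21}=8$, both pinned to leaders resting at the origin, and no attack. Let $J=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$,
\[
S=\begin{bmatrix}2&1\\1&2\end{bmatrix},\quad
A_1=\begin{bmatrix}1&6\\1&2\end{bmatrix},\quad
B_1=\begin{bmatrix}1\\0\end{bmatrix},
\]
$A_2=JA_1J$, and $B_2=JB_1$. Assumptions~1--5 and Condition~1 hold, with $\Gamma_1=[1,-5]$ and $\Gamma_2=\Gamma_1J$. For $Q_i=24I_2$ and $R_i=1/34$, the solutions of \eqref{are} are
\[
P_1=\begin{bmatrix}1&4\\4&118\end{bmatrix},\qquad P_2=JP_1J.
\]
Indeed, for $i=1$ both sides of \eqref{are} equal $34\left[\begin{smallmatrix}1&4\\4&16\end{smallmatrix}\right]$. For any $\varepsilon>0$, put
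\begin{gather*}
x_1=\varepsilon\mathrm e^{4t}[6,3]^T,\qquad x_2=Jx_1,\qquad\xi_i=\hat x_i=0,\\
\hat\delta_1^s=\tfrac23x_2,\qquad\hat\delta_2^s=\tfrac23x_1,\qquad\chi_i=\chi_i(0).
\end{gather*}
Then $\psi_1=\varepsilon\mathrm e^{4t}[4,-1]^T$ and $B_1^TP_1=[1,4]$, so $\sigma_1=0$. By symmetry, $\sigma_2=0$. Hence $K_i\psi_i$, $\hat\delta_i^a$, and $u_i$ vanish. The plant equations hold because $A_ix_i=4x_i$. The equations for $\hat\delta_i^s$ hold because $4\cdot\frac23=-8\cdot\frac23+8$.

This is a solution under \eqref{comp}--\eqref{old} whose initial errors are arbitrarily small and whose containment error grows exponentially. So the claim of \cite{zzw}, which allows any positive-definite weights, stays false when Condition~1 is added. With \eqref{new} in place of \eqref{old}, the error of the same system decays exponentially, by \eqref{iss} with $\Delta=0$.

\section{Conclusion}
Theorem~1 of \cite{zzw} is false as stated, because its attack class contains covert ramps. Under its five assumptions, a deterministic distributed controller can achieve UUB containment exactly when $S$ is nonsingular and the input ranges intersect trivially in each source component. In that case two linear observers suffice, and stability follows from a block-triangular Hurwitz matrix. We have not determined for which systems and tunings the original adaptive observers succeed.

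\end{document}
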